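\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\La}{\mathbb{L}_\alpha}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{A Short Proof of the Merging Rule for\\ Real-Valued Codeword Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charalambous, Charalambous and Rezaei found the real-valued codeword lengths that minimize a convex combination of maximum and average length, for a finite source with positive probabilities and under the Kraft inequality. Their main theorem describes the solution by weights that merge as the parameter of the combination grows. This paper gives a short, self-contained proof. Raising all probabilities below a threshold to that threshold, and normalizing, produces one distribution whose entropy bounds the pay-off of every code from below and whose Shannon lengths attain the bound. A merge occurs when the threshold reaches a source probability. The proof needs no induction over merges, no multiplier conditions and no prior existence argument, and it covers tied probabilities and uniqueness.
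\end{abstract}

\section{Introduction}

The best codeword lengths for a known source depend on the pay-off by which a code is judged. Classical choices are the average length \cite{cover}, an exponential average of the lengths \cite{campbell}, and the largest pointwise redundancy \cite{drmota}. When the source is only known to lie in a class, one may instead minimize the worst average length over the class, which leads to maximum entropy distributions \cite{topsoe,grunwald}.

Charalambous, Charalambous and Rezaei \cite{source} introduced a pay-off that gives weight $\alpha$ to the maximum length and weight $1-\alpha$ to the average length. Its real-valued minimizer is the vector of Shannon lengths of a modified distribution, called the optimal weights. Their main theorem \cite[Theorem~1]{source} states that these weights are piecewise linear in $\alpha$, with the smallest ones merging in turn, and gives a recursion for the merging points. We prove that theorem, and the length formula \cite[Theorem~2]{source} that goes with it, directly from the inequality $\ln u\le u-1$.

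\subsection{Objective and Related Work}

Let $\X=\{1,\dots,n\}$ be the source alphabet and let $\bp$ be a probability vector with
\[
p_1\ge p_2\ge\dots\ge p_n>0 .
\]
These assumptions hold throughout. The code alphabet has $D\ge2$ letters, $\log$ means $\log_D$, and $\Hh(\bw)=-\sum_i w_i\log w_i$. A length vector $\bl\in[0,\infty)^n$ is \emph{admissible} if it satisfies the Kraft inequality $\sum_i D^{-l_i}\le1$.

\begin{problem}\label{prob}
For $\alpha\in[0,1]$, minimize
\begin{equation}
\La(\bl,\bp)\triangleq\alpha\max_i l_i+(1-\alpha)\sum_i p_il_i
\end{equation}
over all admissible real vectors $\bl$.
\end{problem}

We know of two earlier solutions. The first, given in \cite{source} and expanded in \cite[Section~II]{journal}, follows the weights as $\alpha$ grows. It uses a monotonicity lemma based on their derivatives, and then an induction to show that merged weights never separate. The second \cite[Appendix~B]{journal}, credited there to a reviewer's suggestion, treats Problem~\ref{prob} as a convex program. It adds a variable $t$ and the $n$ constraints $l_i\le t$, and solves the Karush--Kuhn--Tucker conditions. This leads to a waterfilling equation, from which the merging points can then be extracted. Both methods are applied to a total variation class of sources in \cite{tv}.

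The proof below makes two simplifications. First, the single line \eqref{chain} compares the candidate with all admissible vectors at once. It replaces the two lemmas of the first solution and the convex program of the second. Second, the water level is measured on the scale of $\bp$, before normalization. On that scale the merging points are the source probabilities themselves, so no equation has to be solved to find them.

The solution and its waterfilling form are due to \cite{source,journal}; the contribution here is the proof, whose ingredients are classical. The pay-off $\La(\bl,\bp)$ is the largest average length over the contaminated sources $(1-\alpha)\bp+\alpha\mathbf{q}$, where $\mathbf{q}$ is any distribution on $\X$. Read in this way, \eqref{chain} is the usual verification of a saddle point in Tops{\o}e's code length game \cite{topsoe}, \cite[Section~2.1]{grunwald}. Least favorable contaminated distributions were built by clipping in Huber's work on robust tests \cite{huber}, and floored and rescaled vectors also occur as relative entropy projections \cite{herbster}. No result from these works is assumed.

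\section{Problem~\ref{prob}: Threshold Weights and the Merging Rule}
\label{sec:weights}

We first recall the weights of \cite{source}. Given $\alpha$ and $\bl$, let $\U$ be the set of symbols of maximum length. The \emph{weight vector} $\mathbf{v}$ of $\bl$ assigns $(1-\alpha)p_i$ to each $i\notin\U$ and divides the remaining mass, $\alpha+(1-\alpha)\sum_{i\in\U}p_i$, equally over $\U$. By construction,
\begin{equation}\label{identity}
\La(\bl,\bp)=\sum_i v_il_i .
\end{equation}
The \emph{optimal weights} are those of a minimizer. Since $\mathbf{v}$ depends on $\bl$ through $\U$, identity \eqref{identity} does not by itself compare codes with different sets $\U$. We use instead an inequality with fixed weights.

For a threshold $\theta\ge p_n$, define
\[
Z(\theta)\triangleq\sum_i\max\{p_i,\theta\}.
\]
This function is continuous and $Z(p_n)=1$. It is strictly increasing and unbounded, because its last term is $\theta$ and the other terms are nondecreasing. Hence
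\begin{equation}\label{link}
(1-\alpha)Z(\theta)=1
\end{equation}
defines an increasing bijection between $\theta\in[p_n,\infty)$ and $\alpha\in[0,1)$. From now on $\theta$ and $\alpha$ are linked by \eqref{link}.

\begin{lemma}\label{lem}
For $\alpha\in[0,1)$, put
\begin{equation}\label{floor}
w_i\triangleq(1-\alpha)\max\{p_i,\theta\},\qquad l_i^\dagger\triangleq-\log w_i .
\end{equation}
Then $\bl^\dagger$ is the unique solution of Problem~\ref{prob}, its weight vector is $\bw$, and its pay-off is $\Hh(\bw)$.
\end{lemma}

\begin{proof}
By \eqref{link}, $\bw$ is a positive probability vector, so $\bl^\dagger$ is admissible. Its symbols of maximum length are those with $p_i\le\theta$. The vector $\bw$ is constant on this set and equals $(1-\alpha)p_i$ outside it. Thus $\bw$ is the weight vector of $\bl^\dagger$, and \eqref{identity} gives $\La(\bl^\dagger,\bp)=\Hh(\bw)$.

Let $\bl$ be any admissible vector. The numbers $e_i=w_i-(1-\alpha)p_i$ are nonnegative and sum to $\alpha$, so $\alpha\max_i l_i\ge\sum_i e_il_i$. Therefore
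\begin{equation}\label{chain}
\La(\bl,\bp)\;\ge\;\sum_i w_il_i\;\ge\;\Hh(\bw).
\end{equation}
The second step is Gibbs' inequality: with $u_i=D^{-l_i}/w_i$,
\begin{align*}
(\ln D)\Big(\Hh(\bw)-\sum_i w_il_i\Big)&=\sum_i w_i\ln u_i\\
&\le\sum_i w_i(u_i-1)\le0,
\end{align*}
where the last step is the Kraft inequality. The bound is strict unless every $u_i=1$, that is, unless $\bl=\bl^\dagger$.
\end{proof}

Write $w_\alpha^\dagger(i)$ for the optimal weights \eqref{floor} and $w_\alpha^*$ for the smallest of them. For $0\le k\le n-1$, the $k$th merging point, the merged set and the probability outside it are
\begin{align*}
\alpha_k&\triangleq\min\{\alpha\in[0,1): w_\alpha^\dagger(n-k)=w_\alpha^*\},\\
\U_k&\triangleq\{i\ge n-k: w_{\alpha_k}^\dagger(i)=w_{\alpha_k}^*\},\qquad
S_k\triangleq\sum_{i\notin\U_k}p_i .
\end{align*}
Thus $\alpha_0=0$, and we set $\alpha_n\triangleq1$. The main theorem of \cite{source} consists of \eqref{weights} and \eqref{recursion} below.

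\begin{theorem}\label{main}
Let $0\le k\le n-1$. Then
\begin{equation}\label{closed}
\U_k=\{n-k,\dots,n\},\qquad \alpha_k=1-\frac{1}{Z(p_{n-k})}.
\end{equation}
For $\alpha\in[\alpha_k,\alpha_{k+1})$, the optimal weights of Problem~\ref{prob} are
\begin{equation}\label{weights}
w_\alpha^\dagger(i)=
\begin{cases}
(1-\alpha)p_i, & i\notin\U_k,\\[2pt]
w_{\alpha_k}^*+(\alpha-\alpha_k)\dfrac{S_k}{|\U_k|}, & i\in\U_k .
\end{cases}
\end{equation}
For $k\le n-2$, the next merging point is
\begin{equation}\label{recursion}
\alpha_{k+1}=\alpha_k+(1-\alpha_k)\,
\frac{p_{n-k-1}-p_{n-k}}{S_k/|\U_k|+p_{n-k-1}} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{floor}, symbol $i$ has the smallest weight exactly when $\theta\ge p_i$. Since $\theta$ increases with $\alpha$, the point $\alpha_k$ exists and corresponds to $\theta=p_{n-k}$. This proves \eqref{closed}.

Let $\alpha_k\le\alpha\le\alpha_{k+1}$ and $\alpha<1$. Then $p_i\le\theta$ on $\U_k$ and $p_i\ge\theta$ outside $\U_k$. So the weights outside $\U_k$ are $(1-\alpha)p_i$, and the symbols of $\U_k$ share the rest equally:
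\begin{equation}\label{mass}
|\U_k|\,w_\alpha^*=1-(1-\alpha)S_k .
\end{equation}
Subtracting the same equation at $\alpha_k$ gives \eqref{weights}.

On the same range, $Z(\theta)=S_k+|\U_k|\,\theta$. For $k\le n-2$, \eqref{closed} therefore gives
\[
\frac{\alpha_{k+1}-\alpha_k}{1-\alpha_k}
=1-\frac{Z(p_{n-k})}{Z(p_{n-k-1})}
=\frac{|\U_k|(p_{n-k-1}-p_{n-k})}{S_k+|\U_k|\,p_{n-k-1}},
\]
which is \eqref{recursion}.
\end{proof}

\begin{remark}[Tied Probabilities]
In \cite{source}, $\alpha_k$ is introduced for $k\ge1$ as the first $\alpha$ at which symbols $n-k$ and $n-k+1$ have equal weights. If $p_{n-k}>p_{n-k+1}$, then by \eqref{floor} this happens at $\theta=p_{n-k}$, so the two definitions agree. For a tie, that wording gives $\alpha_k=0$, which can contradict the recursion. For example, when $\bp=(\frac25,\frac25,\frac15)$ it gives $\alpha_2=0$, whereas \eqref{recursion} gives $\alpha_2=\alpha_1=\frac16$. Our definition yields, for every $\bp$, the numbers generated by \eqref{recursion} from $\alpha_0=0$, which are the ones computed in \cite[Algorithm~1]{source}. A tie simply makes an interval $[\alpha_k,\alpha_{k+1})$ empty.
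\end{remark}

\section{Optimal Code Lengths}

The length formula \cite[Theorem~2]{source} now follows, with uniqueness, on the whole interval $[0,1]$.

\begin{theorem}\label{lengths}
Let $\alpha\in[\alpha_k,\alpha_{k+1})$ with $0\le k\le n-1$, or let $\alpha=1$ and $k=n-1$. The unique solution of Problem~\ref{prob} is
\[
l_i^\dagger=
\begin{cases}
-\log\big((1-\alpha)p_i\big), & i\notin\U_k,\\[3pt]
-\log\dfrac{\alpha+(1-\alpha)\sum_{j\in\U_k}p_j}{|\U_k|}, & i\in\U_k .
\end{cases}
\]
\end{theorem}

\begin{proof}
For $\alpha<1$, combine Lemma~\ref{lem} with \eqref{weights} and \eqref{mass}, using $S_k=1-\sum_{j\in\U_k}p_j$. For $\alpha=1$, the pay-off is $l^*=\max_i l_i$, and
\[
nD^{-l^*}\le\sum_iD^{-l_i}\le1 .
\]
Hence $l^*\ge\log n$, with equality exactly when all lengths are $\log n$. This is the stated formula, since $\U_{n-1}=\X$.
\end{proof}

\begin{remark}
1. \emph{No compression.} For $\alpha<1$, the weights \eqref{floor} are uniform exactly when $\theta\ge p_1$, that is, when $\alpha\ge1-1/(np_1)$. This recovers the value added to the main theorem in \cite[Theorem~1]{journal}.

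2. \emph{Integer lengths.} Let $\alpha<1$. Rounding $\bl^\dagger$ up preserves the Kraft inequality and adds less than $1$ to both the maximum and the average. Together with \eqref{chain}, this places the least pay-off over admissible integer vectors in $[\Hh(\bw),\Hh(\bw)+1)$, a bound also stated in \cite{journal}.
\end{remark}

\subsection{Computing the Optimal Weights}

For a single $\alpha\in[0,1)$, the merging points need not be computed. Every optimal weight is at least $(1-\alpha)p_i$ and at least $w_\alpha^*$, so
\[
1\ge(1-\alpha)S_k+(k+1)w_\alpha^*,\qquad 0\le k\le n-1 .
\]
By \eqref{mass}, equality holds for the $k$ with $\alpha\in[\alpha_k,\alpha_{k+1})$. As is usual for a water level, we obtain
\begin{align*}
w_\alpha^*&=\min_{0\le k\le n-1}\frac{1-(1-\alpha)S_k}{k+1},\\
w_\alpha^\dagger(i)&=\max\{(1-\alpha)p_i,\;w_\alpha^*\}.
\end{align*}
For sorted probabilities this takes $O(n)$ arithmetic operations, as does the algorithm of \cite{source,journal}.

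\subsection{Illustrative Example}

Take $\bp=(8,4,2,1)/15$, the example of \cite{source}. Setting $\theta$ equal to each probability in turn gives all the merging points, each independently of the others:
\[
\begin{array}{c|c|c|c|c}
k&\theta&Z(\theta)&\alpha_k&\text{weights at }\alpha_k\\ \hline
0&1/15&1&0&(8,4,2,1)/15\\
1&2/15&16/15&1/16&(8,4,2,2)/16\\
2&4/15&20/15&1/4&(8,4,4,4)/20\\
3&8/15&32/15&17/32&(8,8,8,8)/32
\end{array}
\]
Between consecutive rows the weights are affine in $\alpha$, and beyond the last row they stay uniform.

\section{Conclusion}

For a finite source with positive probabilities and $\alpha<1$, the optimal weights of Problem~\ref{prob} are the source probabilities, floored at a threshold and normalized. The two inequalities in \eqref{chain} prove optimality and uniqueness, and the merging rule records the order in which the threshold reaches the probabilities. The exact integer problem and the exponential pay-off of \cite[Problem~2]{source} are separate questions and are not treated here.

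\end{document}
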